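Claude

*Autonomous unpublished manuscript*

Research Note

# On the complexity of approximate inference from Horn rules without equality

**Abstract**

We study how the cost of approximating a conditional probability in a fixed relational model grows with the size of the domain. The models consist of one uniformly random binary relation and finitely many nonrecursive Horn rules, without negation, equality or constants. Their unconditional probabilities can be approximated to any fixed absolute error in constant time. We show that a single negative observation changes this: unless NETIME = ETIME, there is such a model in which the conditional probability of an atom cannot be approximated in polynomial time to any fixed absolute error below 1/2. If the random relation is symmetric and irreflexive, the same bound holds when rules may use inequality, and fails when they may not. Under the same assumption, we obtain a finite family $\mathcal F$ of graphs such that the number of labelled $\mathcal F$-free graphs on $n$ vertices cannot be approximated in polynomial time within a factor $\exp(c\sqrt n)$, for some $c>0$.

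*Keywords:* Lifted inference; Horn rules; Spectra; Forbidden subgraphs

## 1. Introduction

A set of probabilistic first-order rules defines a distribution for every finite domain. Jaeger [7] asked how the cost of inference depends on the domain size $n$ when the rules and the query are fixed, and gave two answers. If a representation system can condition on arbitrary first-order properties, then exact inference is not polynomial in $n$ unless NETIME = ETIME. On the other hand, some such systems admit approximation with bounded absolute error in constant time, because their probabilities converge. The lower bound rests on the difficulty of deciding whether a probability is zero, which becomes trivial without equality. Jaeger therefore proposed equality-free systems as the place to look for efficient inference.

Later work has narrowed this prospect. Exact inference is polynomial with two logical variables (Van den Broeck, Meert and Darwiche [16]), but Beame et al. [3] proved $\#\mathrm P_1$-hardness of model counting for a three-variable sentence, and of weighted model counting for a conjunctive query without equality. Their elimination of negation and equality uses cancellation and interpolation, and gives no bound for approximate inference. Jaeger [8] obtained lower bounds for approximate inference from weighted formulas, and pointed out that convergence need not survive conditioning on evidence. His equality-free bound uses negation and weights that grow with $n$. It applies to algorithms that are also polynomial in the length of the weights.

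In this paper we keep all numbers fixed, and use only a small fragment of the probabilistic Horn clauses from which [7] started. There is one probabilistic rule,

$$\mathsf{edge}(u,v)\xleftarrow{0.5}$$

and all other rules are deterministic clauses such as

$$\mathsf e\leftarrow \mathsf{edge}(u,v),\ \mathsf{edge}(v,w),\ \mathsf{edge}(w,u).$$

We observe that one atom $\mathsf e$ is false, and ask for the probability of another atom $\mathsf q$. Such evidence can forbid patterns, but it cannot require that anything be present. It stays true when tuples are deleted or domain elements are duplicated. We show that it nevertheless suffices to encode any first-order spectrum, in probabilities that tend to 0 or 1.

The underlying question is what a typical graph without given subgraphs looks like. Its rough structure is well understood (Erdős, Frankl and Rödl [6], Kolaitis, Prömel and Rothschild [11], Balogh, Bollobás and Simonovits [1]): the graph is close to multipartite. We show that the few edges inside the parts can be made to carry out a nondeterministic computation. The closest results we know are those of Bodirsky and Jahel [5], who exhibit a conjunctive query whose probability oscillates with the parity of $n$ on the digraphs homomorphic to a fixed target, and of Li and Liu [12], who prove undecidability results for Turán problems on hypergraphs. We are not aware of an earlier lower bound for approximate inference from a fixed set of rules without negation and equality.

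## 2. Horn representations

We identify $n$ with the set $\{0,\ldots,n-1\}$. Polynomial time means time polynomial in $n$, and algorithms are deterministic.

**Definition 1.** A *Horn representation* $\Phi$ is a finite nonrecursive set of definite clauses, without function symbols, constants or equality, which defines new relations from one binary relation $\mathsf{edge}$. In a Horn representation *with inequality*, clause bodies may also contain conditions $u\ne v$.

The representation is *directed* if $\mathsf{edge}$ is drawn uniformly from all binary relations on $n$. It is *undirected* if $\mathsf{edge}$ is drawn uniformly from the symmetric irreflexive ones. The other symbols are interpreted by the least model of the clauses. We write $P_n^\Phi$ for the resulting distribution.

Throughout, $\mathsf q$ and $\mathsf e$ are defined symbols of arity zero. By [7, Lemma 3], every system that allows first-order conditioning can express all directed Horn representations, if necessary with a dummy argument for $\mathsf q$ and $\mathsf e$. So can probabilistic Horn clauses combined by noisy-or.

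We first record two known cases of convergence. In both, the argument of [7, Theorem 6] gives constant-time approximation to any fixed absolute error.

**Proposition 2.** *Let $\Phi$ be a Horn representation.*

(a) *$P_n^\Phi(\mathsf q)$ converges, and so does $P_n^\Phi(\mathsf q\mid\mathsf e)$ if $\mathsf e$ is satisfiable. This also holds with inequality.*

(b) *If $\Phi$ is undirected and without inequality, and $\neg\mathsf e$ is satisfiable, then $P_n^\Phi(\mathsf q\mid\neg\mathsf e)$ converges to 0 or 1.*

**Proof.** Unfolding the clauses turns $\mathsf q$, $\mathsf e$ and $\mathsf q\wedge\mathsf e$ into existential sentences, whose probabilities are nondecreasing in $n$. This gives (a). In (b), $\neg\mathsf e$ says that no member of a finite family of graphs has a homomorphism to the random graph. Such classes have a zero-one law, as Bodirsky and Jahel [5, Theorem 10] deduce from [11]. If the family is empty, the classical zero-one law applies. □

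## 3. Complexity: Approximate inference with evidence

As in [7], (N)ETIME is the class of languages decidable in (nondeterministic) time $2^{O(N)}$ on inputs of length $N$. Our main theorem shows that neither restriction in Proposition 2(b) can be removed.

**Theorem 3.** *If* NETIME $\ne$ ETIME, *there is a directed Horn representation $\Phi$ without inequality such that, for every $\varepsilon<1/2$, no polynomial-time algorithm approximates $P_n^\Phi(\mathsf q\mid\neg\mathsf e)$ with absolute error $\varepsilon$. There is also an undirected Horn representation with inequality that has this property.*

A *spectrum* is the set of sizes of the finite models of a first-order sentence. By Jones and Selman [10], a set $A$ is a spectrum iff its binary encoding is in NETIME, or equivalently its unary encoding is in NP. We write $1_A$ for the indicator function of $A$. A *scale* is a sequence of integers $n_j\to\infty$, bounded by a polynomial in $j$, and computable in binary in time polynomial in $\log j$. Theorem 3 will follow from an unconditional statement.

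**Theorem 4.** *For every spectrum $A$ there are a directed Horn representation $\Phi$ without inequality and a scale $(n_j)$ such that*

$$\big|P_{n_j}^\Phi(\neg\mathsf q\mid\neg\mathsf e)-1_A(j)\big|\le \exp(-\Omega(\sqrt{n_j})).\tag{1}$$

*The same holds for undirected Horn representations with inequality.*

Most of the proof concerns simple graphs. Subgraphs need not be induced, and a graph is *$\mathcal F$-free* if it has no subgraph isomorphic to a member of $\mathcal F$. Fix $\lambda\in\{1,2\}$. The *weight* of a graph $G$ is $\lambda^{|E(G)|}$, and the weight of a set of graphs is the sum of their weights. For $\lambda=2$ this counts orientations.

**Proposition 5.** *For every spectrum $A$ there are a finite family $\mathcal F$ of graphs, a graph $Q$ and a scale $(n_j)$ with the following property. If an $\mathcal F$-free graph on $n_j$ is drawn with probability proportional to its weight, then it is $Q$-free with a probability within $\exp(-\Omega(\sqrt{n_j}))$ of $1_A(j)$.*

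The idea is as follows. A typical $\mathcal F$-free graph will have nine parts, each containing $\Theta(\sqrt n)$ special vertices called hubs. Any other vertex is adjacent to at most two hubs of its own part, and the pairs so used form a graph on the hubs. Each edge missing from this graph deprives $\Theta(n)$ vertices of one of their $\Theta(\sqrt n)$ options, and so costs a factor $\exp(\Theta(\sqrt n))$. The hub graphs are therefore as dense as $\mathcal F$ permits. We arrange that the densest ones describe accepting computations.

We use the constants

$$r=9,\qquad \theta=1-1/r,\qquad b=1+\lambda,\qquad p=\lambda/b,\qquad \beta=\ln b.$$

An unconstrained pair of vertices contributes a factor $b$ to the weight, and is an edge with probability $p$. A partition into $r$ parts is *balanced* if their sizes differ by at most one.

We need two established results. The first is the existence of a set of Wang tiles that tiles the plane, but not periodically (Berger [4]). The second combines the container theorem ([13, Theorem 2.3], see also [2]) with the removal lemma [6] and the Erdős–Simonovits stability theorem [14]:

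(C) *Let $H$ have chromatic number $r+1$, and let $\alpha>0$. There is $\alpha'>0$ such that, for large $n$, every $H$-free graph on $n$ is a subgraph of a member of a family of $2^{o(n^2)}$ graphs. Each member either has at most $(\theta-\alpha')n^2/2$ edges, or has a balanced partition with at most $\alpha n^2$ edges inside the parts.*

### 3.1. Computations in cubic graphs

A *tiling* is an assignment of tiles to $\mathbb Z^2$ in which every $3\times3$ block belongs to a given set of allowed blocks. The next lemma adapts the method of Jeandel and Vanier [9], who use an aperiodic background to force a grid into every periodic tiling.

**Lemma 6.** *For every spectrum $A$ there are a finite set of tiles, including two called blank and origin, a set of allowed blocks, and an integer polynomial $\ell$ of degree at least two, such that:*

(a) *The all-blank block is allowed, and no other allowed block contains a blank.*

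(b) *In every doubly periodic tiling without blanks, the origins form a coset of $\ell(j)\mathbb Z^2$ for some $j\in A$.*

(c) *For large $j$, there is an assignment of non-blank tiles to the torus $(\mathbb Z/\ell(j)\mathbb Z)^2$, with exactly one origin, in which all blocks avoiding the origin are allowed. If $j\in A$, it can be chosen so that all blocks are allowed.*

**Proof.** We use two one-tape machines, neither of which moves left of its starting square. The *verifier* nondeterministically accepts $\{1^j: j\in A\}$ in polynomial time, and idles after accepting. The *clock* is deterministic. It counts through all tuples of input positions of some fixed length, with a fixed number of full sweeps per tuple. It thus halts after exactly $\ell(j)-2$ steps for a polynomial $\ell$, whose degree we choose larger than that of the verifier's time bound.

Besides (a), we impose the following rules on non-blank tiles. Each can be enforced by forbidding patterns that fit in a $3\times3$ block.

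1. A tile records whether it lies on a horizontal line, which is constant along rows, and whether it lies on a vertical line, which is constant along columns. Parallel lines are not adjacent. Tiles on lines carry nothing else, and the origin is the tile on both lines. The remaining tiles are *inner*.
2. Inner tiles carry tiles of an aperiodic Wang set, which match between adjacent inner tiles.
3. Inner tiles carry one of the signs $<,=,>$. A run of inner tiles between two lines reads ${<}^*\,{=}\,{>}^*$ from left to right in a row, and ${>}^*\,{=}\,{<}^*$ upwards in a column. The set of positions holding an origin or the sign $=$ is invariant under translation by $(1,1)$.
4. Inner tiles carry a tape square for each machine, together with its state and next transition if its head is there. In a run directly above a horizontal line, both tapes hold the same word $1^j$, $j\ge1$, followed by empty squares. Both heads are in their initial states north-east of each origin, and occur nowhere else in such runs. Each further inner row follows from the one below by one step, and no head moves onto a line.
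5. Directly below a horizontal line, any verifier head is accepting and any clock head has just halted. The clock halts nowhere else.

A doubly periodic tiling without blanks contains a line, by rule 2. It therefore contains a finite run of inner tiles, and hence a sign $=$. The diagonal through this sign meets the line in an origin, so there are lines in both directions. They divide the plane into rectangles. Every inner row and column of a rectangle contains exactly one $=$, so all rectangles are squares, necessarily of the same size. By rules 4 and 5, the distance between lines is $\ell(j)$ for an accepted $j$. This proves (b).

For large $j\in A$, an accepting computation gives the torus required in (c). For other $j$, omit both heads and let the tapes stay constant. The only rule then violated is the one demanding heads north-east of the origin. □

Number the tiles $1,\ldots,T$, and let $D\ge 2T+8$ be a constant to be chosen later. A *diamond* is $K_4$ minus an edge, and its two vertices of degree two are its *tips*. For a tile $t$, the graph $J_t$ has four *ports*, called east, north, west and south. In this cyclic order they are joined by chains of $1$, $2$, $2+t$ and $D-5-t$ diamonds. A chain has an edge from a port to a tip of its first diamond, an edge from the other tip to a tip of the next diamond, and so on up to the next port.

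Thus $J_t$ has $g=4D+4$ vertices. The ports have degree two and the other vertices degree three. The chain lengths identify $t$ and the four ports, and $J_t$ has exactly $2^D$ automorphisms.

A *cell* of a graph $\Gamma$ is a subgraph isomorphic to some $J_t$, and its tile is $t$. A *link* is an edge from an east port to a west port, or from a north port to a south port. We write $s(x)$ and $u(x)$ for the cells linked to the east and north ports of a cell $x$, if they exist.

**Definition 7.** A graph $\Gamma$ is *admissible* if:

- (A1) All degrees are at most three, and distinct cells are vertex-disjoint.
- (A2) Every vertex outside the cells is within distance $g$ of a vertex of degree less than three.
- (A3) Every edge that has both ends in cells, but belongs to no cell, is a link.
- (A4) $su(x)=us(x)$ whenever both are defined. If the nine cells $s^iu^l(x)$, $0\le i,l\le2$, are defined, their tiles form an allowed block.
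- (A5) At most one cell is an origin.

The *defect* of $\Gamma$ is $\sum_v(3-\deg v)$.

Put $\omega=2^{-D/g}$ and $\zeta=\ln(2T)/g$. We can make $\zeta$ as small as we wish by increasing $D$.

**Lemma 8.**

(a) *Subgraphs of admissible graphs are admissible. Every inadmissible graph has an inadmissible subgraph of bounded size.*

(b) *In an admissible graph of defect zero, each component either consists of blank cells, or contains an origin and has $g\ell(j)^2$ vertices for some $j\in A$.*

(c) *On a given set of $m$ vertices there are at most $m!\,\omega^m\exp(\zeta m)(m+1)^{O(k)}$ admissible graphs of defect $k$.*

(d) *For large $j$ and $m=g\ell(j)^2$, there are at least $m!\,\omega^m/m^3$ admissible graphs on $m$ of each of the following kinds:* (i) *defect zero and only blank cells;* (ii) *defect two and neither blank nor origin cells;* (iii) *provided that $j\in A$, defect zero and no blank cell.*

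**Proof.** (a) The assertions are clear for (A1), so assume that it holds. If all vertices within distance $g$ of $v$ have degree three in a subgraph, then the subgraph contains all edges at these vertices, and hence any cell through $v$. So (A2) passes to subgraphs, and a violation is visible in a ball of radius $g+1$. Each of (A3)–(A5) forbids configurations of boundedly many cells and edges between them.

(b) Every vertex lies in a cell, and every port has a link. Hence $s$ and $u$ are commuting permutations of the cells, and their orbits are the components. For a cell $x$, placing the tile of $s^iu^l(x)$ at $(i,l)$ gives a doubly periodic tiling. Unless it is all blank, its origins form a coset of $\ell(j)\mathbb Z^2$ with $j\in A$. By (A5) they also form a coset of the stabilizer of $x$, so the orbit has $\ell(j)^2$ cells.

(c) Let $N$ be the number of cells. By (A2), $m-gN=O(k)$, so only $O(k)$ ports lack links. Extend $s$ and $u$ to permutations of the cells. By (A4), their commutator moves $O(k)$ cells, which leaves $(m+1)^{O(k)}$ possibilities for it once the cells are numbered.

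For a given commutator and a given $s$, the possible $u$ form a coset of the centralizer of $s$, or there are none. The sizes of all centralizers sum to $N!$ times the number of conjugacy classes, which is at most $N!\,2^N$.

We describe a graph with numbered cells by the following data:

- the number $N$ and the tiles of the cells, with $(1+O(k))T^N$ choices;
- the $N$ disjoint subgraphs forming the cells, with at most $m!\,2^{-DN}$ choices;
- the two permutations, with at most $N!\,2^N(m+1)^{O(k)}$ choices;
- the values added to $s,u$, and the edges at vertices outside cells, with $(m+1)^{O(k)}$ choices.

Divide by the $N!$ numberings, and use $2^{-DN}\le\omega^m2^{O(k)}$ and $(2T)^N\le\exp(\zeta m)$.

(d) Given an assignment of tiles to the torus, replace each tile $t$ by $J_t$ and link neighbouring copies. All triangles of the resulting cubic graph lie in the intended diamonds, and a diamond vertex has at most one neighbour outside its diamond. Any embedding of a $J_t$ therefore maps diamonds to diamonds, ports to ports, and chains to entire chains. So the only cells are the intended ones.

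An automorphism is determined by the image of one cell, up to the flips within diamonds. There are thus at least $m!\,\omega^m/\ell(j)^2$ labelled copies. The all-blank torus and Lemma 6(c) give (i) and (iii).

For (ii), take the assignment of Lemma 6(c) and delete one edge of the origin cell. This destroys that cell and all blocks containing it, and the other conditions persist as in (a). Each labelled result comes from at most $m^2$ labelled cubic graphs. □

### 3.2. Legal colourings

Consider a graph $G$ with a colouring $c:V(G)\to\{1,\ldots,r\}$, which need not be proper. An edge is *internal* if its ends have the same colour, and a *cross edge* otherwise. A *hub* is a vertex with at least three internal edges. The *hub graph* $\Gamma_i$ has as vertices the hubs of colour $i$, two of which are adjacent if they have a common neighbour of colour $i$ in $G$.

**Definition 9.** The colouring is *legal* if:

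- (L1) No two hubs, of whatever colours, are adjacent in $G$.
- (L2) No hub is adjacent to both ends of an internal edge of another colour. No two internal edges of different colours span a $K_4$.
- (L3) Every $\Gamma_i$ is admissible.
- (L4) Some $\Gamma_i$ has no blank cell. If any $\Gamma_i$ has a blank cell, then none has an origin.

Passing to a subgraph of $G$ replaces each $\Gamma_i$ by a subgraph. By Lemma 8(a), legality is therefore inherited by subgraphs, and there is a constant $h_0\ge3$ such that an illegal colouring is already illegal on some set of at most $h_0$ vertices. By (L1), a legal colouring has no monochromatic $K_{3,3}$.

Let $L_n$ be the weight of the graphs on $n$ that have a legal colouring. Adding a vertex of the least frequent colour, with arbitrary cross edges and no internal edges, preserves legality. Hence

$$L_n\ge b^{\theta(n-1)}L_{n-1},\qquad L_n\ge b^{\theta n(n-1)/2}.\tag{2}$$

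Our rules cannot refer to colours, so we need a way to recognize them. A *frame* is a family of disjoint sets of $2r+1$ vertices, called *bags*, with labels in $\{1,\ldots,r\}$. Every label must occur, and bags with different labels must be completely joined.

**Lemma 10.** *Given a frame in a legally coloured graph, the colours can be renamed so that, for each bag with label $i$, at most two vertices of colour $i$ are adjacent to the whole bag.*

**Proof.** Choose a monochromatic triple in each bag. Triples with different labels have different colours, since there is no monochromatic $K_{3,3}$. As there are $r$ labels and $r$ colours, we can rename the colours so that each triple has the colour of its label. Three vertices of colour $i$ adjacent to all of a bag with label $i$ would now give a monochromatic $K_{3,3}$. □

**Lemma 11.** *There is a constant $h$ with the following property. If $\mathcal F$ is the family of graphs with at most $h$ vertices that have no legal colouring, then the weight $Z_n$ of the $\mathcal F$-free graphs on $n$ satisfies*

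$$L_n\le Z_n\le\big(1+\exp(-\Omega(n))\big)L_n.$$

**Proof.** A graph with a legal colouring is $\mathcal F$-free, which gives the first inequality. For the second we remove exceptional vertices inductively, in the manner of [11].

We begin with a bounded search argument. Define $h_K=h_0+h_0rh_{K-1}$ for $K\ge1$, and measure the distance between colourings by the number of vertices at which they differ.

(∗) *If no legal colouring of $G$ is within distance $K$ of $c$, then there is a set $S$ of at most $h_K$ vertices such that no legal colouring of $G[S]$ is within distance $K$ of $c|_S$.*

To see this, take a set $S_0$ of at most $h_0$ vertices on which $c$ is illegal. For $K=0$ this suffices. Otherwise, apply induction with $K-1$ to each colouring obtained by changing $c$ at one vertex of $S_0$, and let $S$ be the union of $S_0$ and the resulting sets. A legal colouring of $G[S]$ must make one of these changes, and then at least $K$ more.

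Choose a small $\eta>0$, as required in Step 2 below, and put

$$d=\lceil3/\eta\rceil,\qquad K=rd,\qquad M=r+r\binom{h_K}{3},\qquad h=h_K+M(2r+1).$$

Finally choose $\alpha>0$ sufficiently small in terms of these constants. Call a balanced partition $V_1,\ldots,V_r$ of a graph on $n$ *good* if:

- (G1) At most $\alpha n^2$ edges lie inside parts.
- (G2) More than $\alpha n^2$ edges run between any two sets of size at least $\eta n$ that lie in different parts.
- (G3) Given at most $M$ sets of size at least $n/d^3$, each inside a part, one can choose disjoint subsets of size $2r+1$, one from each, so that those in different parts are completely joined.

*Step 1. The $\mathcal F$-free graphs with no good partition have weight at most $b^{\theta n^2/2}\exp(-\Omega(n^2))$.*

The complete $(r+1)$-partite graph with parts of size $2r+1$ contains a monochromatic $K_{3,3}$ under every colouring, so it belongs to $\mathcal F$. By (C), we need only consider graphs with a partition satisfying (G1).

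Fix this partition and the edges inside its parts. The other pairs contribute a total weight of at most $b^{\theta n^2/2}$, and we regard them as independent edges of probability $p$. For $\alpha\le p\eta^2/2$, Chernoff's bound shows that (G2) fails for a given pair of sets with probability $\exp(-\Omega(n^2))$.

For (G3), choose $2r+1$ subsets in each of the given sets, all disjoint and of the same prime size $P=\Theta(n)$. Number these subsets and identify each with $\mathbb Z/P\mathbb Z$. Each pair $(x,y)$ gives a candidate, which takes the element $x+iy$ from the $i$th subset. Two candidates share at most one vertex. So the $P^2$ candidates succeed independently, each with probability bounded away from zero.

There are $2^{O(n)}$ choices of sets in (G2) and (G3). The partition therefore fails to be good with probability at most $\exp(-c_0n^2)$, where $c_0>0$ does not depend on $\alpha$. For small $\alpha$, all choices of the partition and the edges inside it have total weight at most $\exp(c_0n^2/2)$. This completes Step 1.

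Call a vertex *poor* if it has fewer than $\eta n$ neighbours in each of two parts.

*Step 2. For large $n$, the $\mathcal F$-free graphs having a good partition with a poor vertex have weight at most $b^{(\theta-1/(2r))n}Z_{n-1}$.*

Choose the poor vertex $v$ and the graph $G-v$. Fix a partition of $G-v$ into $r$ sets, depending only on $G-v$, with at most $\alpha n^2$ edges inside the sets. By (G2), each set meets at most one part of the good partition in $\eta n$ or more vertices. The good partition is thus obtained by assigning each set to a part, and then placing at most $r^2\eta n+1$ vertices individually.

This leaves $\exp(\xi n)$ possibilities, where $\xi$ denotes quantities that tend to zero with $\eta$. Given the partition, the edges at $v$ contribute at most $b^{(r-2)n/r}\exp(\xi n)$. Since $(r-2)/r=\theta-1/r$, the claim holds for small $\eta$.

*Step 3. An $\mathcal F$-free graph having a good partition with no poor vertex has a legal colouring.*

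Choose $c(v)$ so that $v$ has at least $\eta n$ neighbours in $V_i$ for every $i\ne c(v)$. Let $S$ be any set of at most $h_K$ vertices. Apply (G3) to the parts $V_i$, and to all sets of size at least $n/d^3$ that are the common neighbourhood, within one part, of three vertices of $S$. We obtain a frame whose bags are labelled by their parts.

Together with $S$ the frame has at most $h$ vertices, so the graph they induce has a legal colouring $c'$. Rename its colours according to Lemma 10.

Suppose that $d$ vertices $v\in S$ satisfy $c'(v)=i\ne c(v)$. For $w\in V_i$, let $d_w$ count the neighbours of $w$ among them. Then $\sum_w d_w\ge3n$, and so

$$\sum_w\binom{d_w}{3}\ge\sum_w(d_w-2)\ge n.$$

Some three of these vertices therefore have at least $n/d^3$ common neighbours in $V_i$. They are adjacent to a whole bag with label $i$, contrary to Lemma 10. Thus $c'|_S$ is within distance $K$ of $c|_S$. As $S$ was arbitrary, (∗) shows that $G$ has a legal colouring.

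The three steps and (2) give

$$Z_n/L_n\le1+\exp(-\Omega(n))\,(1+Z_{n-1}/L_{n-1}).$$

Hence $Z_n/L_n$ is bounded, and substituting this bound on the right proves the lemma. □

### 3.3. The weight of a defect

Put

$$a=\lambda+\tfrac32\lambda^2,\qquad \sigma=\frac{(r-1)\beta\lambda^2}{2a},\qquad \gamma=-\ln(1-p^4),$$

and note that $\gamma\le\beta$. We now fix $D$ so large that

$$r\zeta\le\tfrac12\min(\sigma,\gamma).\tag{3}$$

Given a large $j$, let $m=g\ell(j)^2$, compute an integer $\nu$ within distance one of $(r-1)\beta m^2$, and let $n=n_j=r\nu$. This defines a scale, and $m=\Theta(\sqrt n)$. Asymptotic notation in this subsection refers to $j\to\infty$. With $Y=1+am$, we compare all weights with

$$B=r^n\,b^{\binom r2(\nu^2-m^2)}\,Y^{r(\nu-m)}\,(\omega\nu)^{rm}.$$

An internal edge is *loose* if neither end is a hub. The *profile* of a legally coloured graph on $n$ records, for each colour $i$:

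- the number $\nu_i$ of vertices and the number $m_i$ of hubs;
- the defect $k_i$ of $\Gamma_i$;
- the size $\mu_i$ of a largest matching of loose edges.

Put $k=\sum k_i$ and $\mu=\sum\mu_i$. There are $n^{O(1)}$ profiles. The weight $W$ of a profile is the sum of $\lambda^{|E(G)|}$ over all legal pairs $(G,c)$ with that profile. We call the profile *significant* if $W\ge B\exp(-3\sigma m)$.

**Lemma 12.** *Uniformly over significant profiles, $\nu_i=\nu+O(\sqrt m)$, $m_i=m+O(\sqrt m)$, $k+\mu=O(1)$, and*

$$W\le B\exp\big((r\zeta-\sigma k-\gamma\mu+o(1))m\big).$$

**Proof.** Write $\delta_i=\nu_i-\nu$, $\Delta_i=m_i-m$ and $z_i=m_i+\mu_i$. There are at most $r^n$ colourings. Fix one.

To specify the internal edges of colour $i$, first choose the hubs and $\Gamma_i$, using Lemma 8(c). Every other vertex of this colour is adjacent to none of these hubs, to one, or to the two ends of an edge of $\Gamma_i$. Its options have total weight

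$$y_i=1+\lambda m_i+\lambda^2(3m_i-k_i)/2=1+am_i-\lambda^2k_i/2.$$

The loose edges form a graph of maximum degree two, so there are at most $3\mu_i$ of them. The internal edges of colour $i$ therefore contribute at most

$$(\omega\nu_i)^{m_i}\exp(\zeta m_i)\,n^{O(k_i+\mu_i)}\,y_i^{\nu_i-m_i}.\tag{4}$$

They also contribute at most $(1+\lambda n+\lambda^2n^2)^{\nu_i}=n^{(2+o(1))\nu_i}$, because each can be assigned to an end that has at most two internal edges.

Now fix the internal edges, and a largest loose matching in each colour. Cross edges between hubs are absent. By (L2), a matching edge cannot be completely joined to a hub or a matching edge of another colour. These restrictions concern disjoint sets of pairs, and each multiplies the weight by at most $1-p^4$. Since $\sum\delta_i=0$, the cross edges contribute at most

$$b^{\binom r2\nu^2-\frac12\sum_i\delta_i^2-\sum_{i<l}m_im_l}\,\exp\Big(-\gamma\sum_{i<l}(z_iz_l-m_im_l)\Big).\tag{5}$$

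We first locate the significant profiles roughly. We have

$$B=b^{\binom r2\nu^2}\,n^{(r/2+o(1))\nu}.$$

Comparison with (5) and the second bound on internal edges gives $\delta_i^2=O(n\ln n)$, and $z_iz_l=O(n\ln n)$ for $i\ne l$.

Suppose that some $z_i\ge n^{0.9}$. Then all other $z_l$ are at most $n^{0.1+o(1)}$. Using (4) for these eight colours and the second bound for colour $i$, all internal edges together contribute at most $n^{(2.8+o(1))\nu}$. As $2.8<r/2$, the profile is not significant. So all $z_i<n^{0.9}$, and $k_i\le 3m_i<3n^{0.9}$.

For a finer estimate put $\bar m=m+1/a$ and $x_i=(1+am_i)/Y=1+\Delta_i/\bar m$. Then

$$\ln y_i\le\ln Y+\ln x_i-\frac{\lambda^2k_i}{2Yx_i},\qquad m_im_l-m^2=\bar m^2(x_ix_l-1)+O(|\Delta_i|+|\Delta_l|).$$

Moreover $\nu-m=(r-1)\beta\bar m^2+O(m)$. We also have $m|\ln x_i|=O(|\Delta_i|\ln n)$, as one sees by treating $x_i\ge1/2$ and $1/Y\le x_i<1/2$ separately. Hence

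$$(\nu-m)\sum_i\ln x_i=\beta\bar m^2\sum_{i<l}\ln(x_ix_l)+O(\ln n)\sum_i|\Delta_i|.$$

Let $f(x)=x-1-\ln x\ge0$. Multiplying (4) over all colours, and then by (5) and $r^n$, we obtain

$$\begin{aligned}\ln\frac WB\le{}& r\zeta m-\frac\beta2\sum_i\delta_i^2-\beta\bar m^2\sum_{i<l}f(x_ix_l)-\sum_i\frac{(\nu_i-m_i)\lambda^2}{2Yx_i}k_i\\&-\gamma\sum_{i\ne l}\mu_im_l+O(\ln n)\sum_i\big(|\delta_i|+|\Delta_i|+k_i+\mu_i\big).\end{aligned}\tag{6}$$

The first and last terms on the right are $o(n)$, and the others are nonpositive. Since $\bar m^2=\Theta(n)$, significance forces $x_ix_l\to1$ for all $i\ne l$. Considering three colours at a time gives $x_i\to1$.

It follows that

$$\sum_{i<l}f(x_ix_l)\ge\frac13\sum_{i<l}(\ln x_i+\ln x_l)^2\ge\frac{r-2}3\sum_i(\ln x_i)^2\ge\sum_i\frac{\Delta_i^2}{\bar m^2}.$$

In (6), each unit of $k_i$ now costs $(\sigma+o(1))m$, and each unit of $\mu_i$ costs at least $\gamma m$. The errors linear in $\delta_i$ and $\Delta_i$ are absorbed by the quadratic terms, up to $O(\ln^2n)$. Thus

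$$\ln\frac WB\le r\zeta m-\frac\beta4\sum_i(\delta_i^2+\Delta_i^2)-(1-o(1))(\sigma k+\gamma\mu)m+O(\ln^2n).$$

The left side is at least $-3\sigma m$, and all assertions follow. □

**Lemma 13.** *Let $\kappa=0$ if $j\in A$, and $\kappa=2$ otherwise. Then $L_n\ge B\exp(-(\sigma\kappa+o(1))m)$.*

**Proof.** Choose a colouring $c$ with classes of size $\nu$. There are at least $r^n/(n+1)^r$ of these. In each class choose a set $X_i$ of $m$ vertices, and on it a graph $\Gamma_i$ from Lemma 8(d). If $j\in A$, use kind (iii) throughout. Otherwise use kind (ii) for the last colour and kind (i) for the rest. As $m^2=O(\nu)$, there are at least $(\omega\nu)^mn^{-O(1)}$ choices per colour.

The edges of $\Gamma_i$ are not put into $G$. Instead, every other vertex of colour $i$ selects as its internal neighbourhood the empty set, a vertex of $\Gamma_i$, or an edge of $\Gamma_i$. Cross edges are arbitrary, except that there are none between the sets $X_i$. Since

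$$(Y-\lambda^2k_i/2)^{\nu-m}=Y^{\nu-m}\exp(-(\sigma k_i+o(1))m),$$

all these choices have total weight at least $B\exp(-(\sigma\kappa+o(1))m)$.

Given $c$ and the $\Gamma_i$, make the remaining choices independently, in proportion to their weights. Two events then have probability $1-o(1)$.

First, every vertex and edge of each $\Gamma_i$ is selected at least three times, since each is selected $\Omega(m)$ times in expectation. In that case the hub graphs are exactly the $\Gamma_i$, so $(G,c)$ determines all choices. The colouring is legal: (L2) holds because every internal edge contains a hub, and the other conditions hold by construction.

Second, for every set $S$ of at most $3r^2$ vertices there is a frame, with one bag per label, such that each $v\in S$ is completely joined to all bags with label other than $c(v)$. Indeed, there are $\Omega(n)$ disjoint candidates outside $S\cup\bigcup X_i$, with bag $i$ in colour $i$. They succeed independently with probability bounded away from zero, and there are only polynomially many $S$.

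Assume the second event, and let $c'$ be any legal colouring of $G$. Form $S$ by taking three vertices from each set $c^{-1}(i)\cap c'^{-1}(l)$, or the whole set if it is smaller. By Lemma 10, after renaming the colours of $c'$, each of these sets with $i\ne l$ has at most two vertices in $S$, and hence at most two vertices altogether. So $G$ has only $n^{O(1)}$ legal colourings. Dividing by this number proves the lemma. □

**Proof of Proposition 5.** Take $\mathcal F$ from Lemma 11. By that lemma, it suffices to consider graphs that have a legal colouring.

Let $R$ consist of $2r+1$ disjoint copies of the graph obtained from $J_{\text{blank}}$ by subdividing every edge once. Let $Q$ consist of $R$ and a frame with one bag per label, where $R$ is completely joined to the bags with labels $2,\ldots,r$.

*Suppose that $j\in A$.* By Lemmas 12 and 13 and (3), the profiles that are insignificant or have $k+\mu\ge1$ have total weight at most $L_n\exp(-\Omega(m))$.

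Consider a legal pair $(G,c)$ with any other profile. Its hub graphs are nonempty and have defect zero. By (L4), one of them has no blank cell, and by Lemma 8(b) that one has an origin. By (L4) again, no hub graph has a blank cell.

If $G$ contained $Q$, then by Lemma 10 all but $2(r-1)$ vertices of $R$ would have the same colour. One subdivided copy of $J_{\text{blank}}$ would thus be monochromatic. Its diamond vertices are hubs. Every subdividing vertex is adjacent to one of these, and so is not a hub. Since there are no loose edges, the ports are hubs too. This gives a blank cell in a hub graph, a contradiction. Hence $G$ is $Q$-free.

*Suppose that $j\notin A$.* The profiles that are insignificant or have $k\ge3$ have total weight at most $B\exp(-(5\sigma/2-o(1))m)$. By Lemma 13 this is at most $L_n\exp(-\Omega(m))$.

For any other profile, some $\Gamma_i$ has defect zero. If it had no blank cell, then by Lemma 8(b) and (A5) it would have $g\ell(j')^2$ vertices for some $j'\in A$. But $m_i=m+O(\sqrt m)$ implies $\ell(j')=\ell(j)+O(1)$. As $\ell$ has degree at least two, this forces $j'=j$ for large $j$, which is impossible.

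So $\Gamma_i$ has a blank cell. It then has no origin, and consists entirely of blank cells. Distinct edges of $\Gamma_i$ come from distinct common neighbours, because these are not hubs. The internal edges of colour $i$ therefore contain a copy of $R$.

Fix the colouring and all internal edges. Legality then depends only on the cross edges among hubs and ends of loose edges. Indeed, given (L1), the first condition of (L2) can fail only for a loose edge, and given that condition, the second can fail only for two loose edges. Only $O(m)$ vertices are involved, and all cross edges at other vertices are independent with probability $p$.

Among these other vertices there are $\Omega(n)$ disjoint candidates for a frame that extends $R$ to $Q$. They all fail with probability $\exp(-\Omega(n))$. The profiles under consideration have total weight at most $B\exp(O(m))$, so their $Q$-free graphs have weight at most $L_n\exp(-\Omega(n))$. □

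### 3.4. Rules without equality

**Proof of Theorem 4.** In the undirected case use Proposition 5 with $\lambda=1$. For each $F\in\mathcal F$ take the clause

$$\mathsf e\leftarrow\bigwedge_{\{x,y\}\in E(F)}\mathsf{edge}(v_x,v_y)\ \wedge\bigwedge_{x,y\in V(F),\ x\ne y}v_x\ne v_y,\tag{7}$$

and define $\mathsf q$ from $Q$ in the same way. This gives (1).

In the directed case use $\lambda=2$. In the clauses for $\mathsf e$ and $\mathsf q$, replace $\mathsf{edge}$ by $\mathsf{adj}$ and inequality by $\mathsf{apart}$. Then add

$$\begin{aligned}
\mathsf{adj}(u,v)&\leftarrow\mathsf{edge}(u,v), &\qquad \mathsf{apart}(u,v)&\leftarrow\mathsf{edge}(u,w),\mathsf{edge}(w,v),\\
\mathsf{adj}(u,v)&\leftarrow\mathsf{edge}(v,u), &\qquad \mathsf{apart}(u,v)&\leftarrow\mathsf{edge}(v,w),\mathsf{edge}(w,u),\\
\mathsf e&\leftarrow\mathsf{edge}(u,v),\mathsf{edge}(v,u).
\end{aligned}$$

Let $\mathcal D_n$ be the set of relations on $n$ for which $\mathsf e$ is false. By the last clause, these are orientations of simple graphs. On any such orientation $\mathsf{apart}$ is irreflexive, so $\mathcal D_n$ contains all $Z_n$ orientations of $\mathcal F$-free graphs.

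Call a member of $\mathcal D_n$ *separated* if $\mathsf{apart}$ holds for all pairs of distinct elements. A separated member is an orientation of an $\mathcal F$-free graph, and it satisfies $\mathsf q$ iff that graph contains $Q$.

If distinct $u,v$ are not apart, then for every other element $w$, two of the nine ways of connecting $w$ to $u$ and $v$ are excluded. Deleting $u$ and $v$ leaves $\mathsf e$ false. At most $n^27^n|\mathcal D_{n-2}|$ members are therefore not separated, and

$$Z_n\le|\mathcal D_n|\le Z_n+n^27^n|\mathcal D_{n-2}|.$$

By (2), $L_n\ge3^{\theta(2n-3)}L_{n-2}$, and our choice $r=9$ ensures that $3^{2\theta}=3^{16/9}>7$. With Lemma 11 this gives

$$|\mathcal D_n|/L_n\le1+\exp(-\Omega(n))\big(1+|\mathcal D_{n-2}|/L_{n-2}\big).$$

So $|\mathcal D_n|/L_n$ is bounded, and the members that are not separated number at most $L_n\exp(-\Omega(n))$. Thus $P_n^\Phi(\neg\mathsf q\mid\neg\mathsf e)$ differs by $\exp(-\Omega(n))$ from the probability in Proposition 5. □

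**Proof of Theorem 3.** Apply Theorem 4 to a spectrum $A$ whose binary encoding is in NETIME $\setminus$ ETIME. For all large $j$, an approximation of $P_{n_j}^\Phi(\mathsf q\mid\neg\mathsf e)$ with error $\varepsilon<1/2$ is less than $1/2$ iff $j\in A$. A polynomial-time approximation algorithm would therefore decide $A$ in time polynomial in $j$, placing its binary encoding in ETIME. □

## 4. Relative error and unconditional bounds

In [7], hardness for relative error follows from the difficulty of testing a probability for zero. In our representations $P_n^\Phi(\neg\mathsf e)$ is always positive, as the empty relation shows. Even a very coarse relative approximation is nevertheless hard.

**Theorem 14.** *If* NETIME $\ne$ ETIME, *there are $c>0$, a directed Horn representation $\Phi$ without inequality, and a finite family $\mathcal F$ of graphs, such that neither $P_n^\Phi(\neg\mathsf e)$ nor the number of $\mathcal F$-free graphs on $n$ can be approximated in polynomial time within a factor $\exp(c\sqrt n)$.*

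**Proof.** Take $A$ and $\Phi$ as in the proof of Theorem 3, and add the clauses $\mathsf e'\leftarrow\mathsf e$ and $\mathsf e'\leftarrow\mathsf q$. Choose a small rational $c>0$. For $n=n_j$ with $j$ large, (1) shows that $P_n^\Phi(\neg\mathsf e')/P_n^\Phi(\neg\mathsf e)$ is at least $1/2$ if $j\in A$, and at most $\exp(-5c\sqrt n)$ otherwise.

Approximations of both probabilities within a factor $\exp(c\sqrt n)$ would distinguish these cases. So one of $\mathsf e,\mathsf e'$ has the required property. For graphs, apply the same argument to $\mathcal F$ and $\mathcal F\cup\{Q\}$ from Proposition 5, with $\lambda=1$. □

The assumption in Theorems 3 and 14 cannot be removed without proving P $\ne$ NP. If P = NP, then Stockmeyer's method [15] approximates all the counts involved in polynomial time. The failure of convergence and of constant-time approximation, however, needs no assumption.

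**Theorem 15.** *There are directed Horn representations $\Phi_1,\Phi_2$ without inequality, and $\delta>0$, such that:*

(a) *$P_n^{\Phi_1}(\mathsf q\mid\neg\mathsf e)$ has lower limit 0 and upper limit 1.*

(b) *For every $\varepsilon<1/2$, no algorithm, given $n$ in binary, approximates $P_n^{\Phi_2}(\mathsf q\mid\neg\mathsf e)$ with absolute error $\varepsilon$ in time $O(n^\delta)$.*

**Proof.** For (a), apply Theorem 4 to the even numbers. For (b), the time hierarchy theorem gives a set $A$ whose binary encoding is in ETIME, but for which $j\in A$ cannot be decided in time $O(j)$. This set is a spectrum. Apply Theorem 4, choose $\delta$ with $n_j^\delta=O(\sqrt j)$, and argue as for Theorem 3. □

## 5. Conclusion

The lower bound of [7] was proved for exact inference, with full first-order conditioning and equality. Once one negative observation is admitted, it holds under the same assumption for every absolute error below $1/2$, with one random binary relation and fixed Horn rules without negation or equality. The constant-time approximation of [7] therefore does not extend to evidence, even in this small fragment.

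The results also locate the role of equality. For Horn rules over a uniformly random undirected graph, with query and evidence atoms of arity zero, inequality separates constant-time approximation from conditional intractability. Over a directed relation, removing it does not help, because paths of length two can take its place.

Our rule sets are very large, and their evidence has probability $\exp(-\Theta(n^2))$. We do not know whether Theorem 3 holds when the evidence is the failure of a single conjunctive query over $\mathsf{edge}$, or whether the exponent $\sqrt n$ in Theorem 14 is best possible.
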